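# FedRQ: Near-Optimal Variance of the Final Loss in Nonconvex Federated Learning With Many Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods for partial participation reduce the variance of each aggregation step, but they are judged by how much the final performance varies between runs. We determine what it costs to reduce the variance of the final loss. Consider an $L$-smooth nonconvex global loss with initial gap $\Delta$ and gradient dissimilarity $\sigma^2$, with $M$ of $N$ clients sampled uniformly per round. We ask for a model that is $\varepsilon$-stationary with probability $1-\delta\ge0.9$, and whose loss has expected variance at most $\rho\Delta^2$ once the server's seed is fixed. Up to logarithmic factors, $L\Delta\sigma^2/(M\varepsilon^4\rho(\rho+\delta))$ rounds are necessary and sufficient. This holds when the population and the dimension are large enough, $\sigma^2\gtrsim M\varepsilon^2$, and $\rho$ lies between order $\varepsilon^2/(L\Delta)$ and a small constant. Stability therefore multiplies the entire cost of training. The lower bound covers every aggregation rule, with any use of cached updates, and a new algorithm, FedRQ, attains it. We also study the variance across seeds. In high dimension and with one broadcast model per round, it remains of order $\Delta^2$ in the worst case until order $(N/M)L\Delta/\varepsilon^2$ rounds are spent, however small $\sigma>0$ is.**

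***Index Terms*—Federated learning, lower bounds, partial participation, reproducibility, variance reduction.**

## I. Introduction

Federated learning trains one model on data held by many clients [1]. Only a few clients take part in each round, so two executions of the same code hear from different clients and may end with models of different quality.

A common remedy is to cache past updates and let them stand in for absent clients. MIFA [3] and FedVARP [4] follow this approach. FedALL [2] adds a decay coefficient designed to minimize the variance of the aggregated update. Its authors report the standard deviation of the final accuracy over repeated runs, and read it as an indirect measurement of that variance.

The two variances are different objects. One concerns a single round, while the other depends on which stationary point is reached. For a convex loss, all accurate solutions have almost the same value. For a nonconvex loss, stationary points can differ by a constant fraction of the initial gap $\Delta$. The analysis in [2] thus leaves open *how small the variance of the final performance can be made with a given number of rounds, and which method achieves it*.

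We answer this question for the training loss. We distinguish the variance caused by participation when the server's seed is fixed from the total variance across seeds. Our contributions are as follows.

*First*, we propose FedRQ, which repeats the training and selects a loss quantile determined by the seed. It reduces the participation variance to $\rho\Delta^2$ with failure probability $\delta$, for $\rho$ down to order $\varepsilon^2/(L\Delta)$. Up to a logarithm, its cost is that of $1/(\rho(\rho+\delta))$ ordinary training runs, independently of the dimension and of $N$.

*Second*, and this is our main result, we prove that this cost is optimal up to logarithms. The claim holds in high dimension, when heterogeneity dominates the cost of training and the population is large compared with the total number of client contacts. One might hope to train once and then pay an additive price to stabilize the outcome. No aggregation rule can do so.

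*Third*, we show that in high dimension no method that broadcasts one model per round can make the worst-case variance across seeds small in fewer than order $(N/M)L\Delta/\varepsilon^2$ rounds. This holds for every $N$, even when the variance of each aggregation step is arbitrarily small.

## II. Related Work

### A. Variance in Model Aggregation

MIFA [3] and FedVARP [4] reuse the most recent update of each client. FedStale [5] and FedALL [2] weight stale updates against fresh ones, and FedSteer [6] corrects them by projection. The guarantees in this line of work concern aggregation error and convergence, rather than the variation of the final loss between runs.

### B. Reproducibility

Ahn et al. [7] bound the distance between the outputs of two runs in convex optimization; see also [8], [9]. They mention nonconvex problems and loss-based notions of reproducibility, but do not analyze them.

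Impagliazzo et al. [10] introduced replicability with shared internal randomness. Random thresholds, and a quadratic price in the inverse disagreement probability for a single coin, come from that work and were developed further in [11]. Our random quantile is in the same spirit. Goldreich, Goldwasser, and Ron [12] used sensitivity to prove lower bounds for algorithms whose answer must not depend on the seed. We adapt their argument in Theorem 3.

### C. Nonconvex Complexity

Finding an $\varepsilon$-stationary point takes $\Theta(L\Delta\sigma^2/\varepsilon^4)$ stochastic gradients in the noise-dominated regime [14], [15]. We borrow hidden random directions and the compression of large queries from Carmon et al. [13]. We borrow rare amplified signals, visible at one stage at a time, from Arjevani et al. [14].

These constructions make any stationary point hard to find. Our new ingredient is a family in which the attainable loss changes by order $\Delta$, although every sample carries very little information about the change. To our knowledge, no earlier lower bound multiplies the cost of nonconvex optimization by a price for stabilizing its value.

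## III. Problem Setup and Proposed Algorithm

In this section, we define the two variances and then describe FedRQ.

### A. Problem Setup

Client $i\in[N]$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_i f_i$. An *instance* is a collection of losses satisfying the following assumptions.

*Assumption 1 (Smoothness and Initial Gap):* $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

*Assumption 2 (Bounded Dissimilarity):* $\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.

Training has a fixed budget of $R$ rounds. In each round, the server broadcasts a model. A fresh uniformly random set of $M$ clients then returns identities and gradients at that model. The server knows all problem parameters and has unlimited memory and computation. It uses a random seed $r$, independent of the participation pattern $\omega$.

An algorithm is *$(\varepsilon,\delta)$-successful* if its output $\hat w$ satisfies $\Pr(\|\nabla f(\hat w)\|\le\varepsilon)\ge1-\delta$ on every instance. We define

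$$V_{\rm part}=\mathbb E_r\operatorname{Var}_\omega\big(f(\hat w)\mid r\big),\qquad V_{\rm tot}=\operatorname{Var}_{r,\omega}f(\hat w).$$

If $\hat w'$ is a second execution with the same seed and independent participation, then $V_{\rm part}=\frac12\mathbb E(f(\hat w)-f(\hat w'))^2$. We also write

$$T=\frac{L\Delta}{\varepsilon^2},\qquad R_0=T\Big(1+\frac{\sigma^2}{M\varepsilon^2}\Big).$$

Up to a constant, $R_0$ is the standard round bound for minibatch SGD [15]. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### B. FedRQ: Federated Training With a Random Quantile

A *block average* at $w$ is the mean of all gradients received while $w$ is broadcast for $B=1+\lfloor2304\sigma^2/(M\varepsilon^2)\rfloor$ rounds. Set

$$K=\lceil6T\rceil,\quad m=\Big\lceil8\log\frac{2KT^3}{\delta}\Big\rceil,\quad b=\Big\lceil\frac{1000}{\rho(\rho+\delta)}\Big\rceil,\quad\lambda=\frac{2\Delta}{\delta b}.$$

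**Algorithm 1: FedRQ**

*One trial.* Start from $w_0=0$ and $v_0=0$. For $j=1,\dots,K$:

1. Collect $m$ block averages at $w_{j-1}$. Let $g$ be the first that lies within $\varepsilon/12$ of more than half of them. If there is none, take the first average.
2. Stop if $\|g\|\le3\varepsilon/4$. Otherwise set $w_j=w_{j-1}-\frac{\varepsilon}{2L}\frac g{\|g\|}$.
3. Collect a block average $g'$ at a uniformly random point of the segment $[w_{j-1},w_j]$. Set $v_j=v_{j-1}+\langle g',w_j-w_{j-1}\rangle$.

The *score* of the trial is its last $v_j$, clipped to $[-\Delta,0]$.

*Server.*

4. Run $b$ independent trials and sort their scores as $a_1\le\dots\le a_b$.
5. Set $\tau_{b+1}=0$ and $\tau_k=\max\{a_k,\tau_{k+1}-\lambda\}$ for $k=b,\dots,1$.
6. Draw a uniform rank $k\in[b]$ from the seed and take the trial of that rank.
7. If $\tau_k=a_k$, return its last iterate. Otherwise return its first iterate with $v_j\le\tau_k$.

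Step 1 is the robust estimator of Nemirovski and Yudin [16], and $v_j$ estimates $f(w_j)-f(0)$. Two executions with the same seed select the same rank, so their losses are close unless that rank is near a jump in the sorted scores. Step 5 replaces each jump by a ramp. On a ramp, the algorithm gives up stationarity and returns an intermediate iterate. This uses at most half of the allowed failure probability.

## IV. Theoretical Analysis

In this section, we state the guarantee for FedRQ and the two lower bounds. The proofs are in the appendices.

### A. Variance of FedRQ

*Theorem 1 (Upper Bound):* Let $0<\delta\le1/10$ and $C/T\le\rho\le1$. For all $d$ and $N\ge M$, FedRQ is $(\varepsilon,\delta)$-successful and has $V_{\rm part}\le\rho\Delta^2$ on every instance. It uses at most

$$\bar R=\frac{C\,R_0\log(T/\delta)}{\rho(\rho+\delta)}$$

rounds.

The proof is given in Appendix I.

### B. Optimality Among All Aggregation Rules

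For the lower bound, we allow more than the broadcast protocol. Each participating client may evaluate its loss and gradient at up to $E$ adaptively chosen points per round. This includes FedAvg, MIFA, FedVARP, and FedALL with $E$ local gradient steps.

*Theorem 2 (Lower Bound):* Put $Q=MRE$ and $\Lambda=\log(TQ)$. Suppose that $\delta\le1/10$ and

$$T\ge C,\qquad\sigma\ge C\varepsilon,\qquad d\ge CT^2\Lambda,\qquad N\ge\max\{2MR,\;C\Lambda\sigma^2/\varepsilon^2\}.$$

If an $R$-round algorithm is $(\varepsilon,\delta)$-successful and has $V_{\rm part}\le\rho\Delta^2$ on every instance, then

$$\rho(\rho+\delta)\ge c\min\Big\{1,\ \frac{L\Delta\sigma^2}{\varepsilon^4Q\Lambda}\Big\}.$$

The proof is given in Appendices II and III. The hard loss has $n=\Theta(T)$ stages. Each stage can be completed in one of two directions, which are revealed by different clients. The directions carry hidden signs, and the sum of the chosen signs decides whether a final descent of depth $\Theta(\Delta)$ opens.

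Without knowing the signs, an algorithm can influence their sum only by about $\sqrt n$. Shifting the client frequencies at each stage by about $1/\sqrt n$ therefore forces the outcome to change. Yet one evaluation sees only one stage, so detecting the shift costs about as much as an entire training run. Resolving it to relative precision $\sqrt{\rho(\rho+\delta)}$ costs $1/(\rho(\rho+\delta))$ times more.

*Corollary 1:* Let $0<\delta\le1/10$, $C/T\le\rho\le c$, and $\sigma^2\ge CM\varepsilon^2$. Put $\bar\Lambda=\log(TM\bar R)$, and suppose that $N\ge CM\bar R\bar\Lambda$ and $d\ge CT^2\bar\Lambda$. In the broadcast protocol, the least number of rounds of an $(\varepsilon,\delta)$-successful algorithm with $V_{\rm part}\le\rho\Delta^2$ on every instance is

$$\tilde\Theta\left(\frac{L\Delta\sigma^2}{M\varepsilon^4}\cdot\frac1{\rho(\rho+\delta)}\right).$$

The hidden factors are logarithmic in $T$, $\sigma/\varepsilon$, and $1/\delta$.

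*Proof:* Theorem 1 gives the upper bound. For $R\le\bar R$, Theorem 2 applies with $E=1$ and $\Lambda\le\bar\Lambda$. Since $\rho$ is below a small constant, the minimum in Theorem 2 must equal its second term. $\square$

Within this range, and up to logarithms, the optimal standard deviation is $\Delta(R_0/R)^{1/2}$ for constant $\delta$. When $\delta\le\rho$, it is $\Delta(R_0/R)^{1/4}$. In the second regime, halving the standard deviation takes about sixteen times as many rounds.

### C. Variance Across Seeds

FedRQ moves randomness from the participation pattern into the seed. The next theorem shows that removing the randomness is far more expensive.

*Theorem 3 (Total Variance):* Let $T\ge C$, $\sigma>0$, and $d\ge CT^3\log(TRN(1+\varepsilon/\sigma))$. In the broadcast protocol, every $(\varepsilon,1/10)$-successful algorithm with

$$R\le c\,\frac NM\cdot\frac{L\Delta}{\varepsilon^2}$$

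has $V_{\rm tot}\ge c\Delta^2$ on some instance. On this instance, every $f_i$ is $L$-smooth and satisfies $\|\nabla f_i-\nabla f\|\le\sigma$ everywhere.

The proof is given in Appendix IV. Since $\sigma$ is arbitrary, a small aggregation variance does not by itself imply a small standard deviation across seeds.

The threshold is tight up to a logarithm. Gradient descent needs at most $2T+1$ exact gradients. Hold each iterate for $\lceil(N/M)\log(N(2T+1)/\eta)\rceil$ rounds, and stop early if some client was not heard. The output equals that of exact gradient descent with probability at least $1-\eta$. Its loss always lies in $[f(0)-\Delta,f(0)]$, so $V_{\rm tot}\le\eta\Delta^2$.

## V. Concluding Remarks

For large, sufficiently heterogeneous populations in high dimension, we determined up to logarithms how many rounds it takes to stabilize the final training loss. In the range of Corollary 1, no use of cached updates improves on repeated training by more than logarithmic factors.

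These are worst-case statements, and they are compatible with the gains that FedALL shows on benchmarks. We have not determined the optimal $V_{\rm part}$ when $N<2MR$, when $\sigma^2\ll M\varepsilon^2$, or when $\rho\ll1/T$. Theorem 2 assumes smoothness of the global loss only. Its dependence on $\sigma$ when every client is $L$-smooth also remains open.

## Appendix I: Proof of Theorem 1

A trial takes at most $K(m+1)B$ rounds, which gives the round bound. We pad each trial to this length, so that the trials are independent and identically distributed.

**One trial.** A block average is unbiased and has mean squared error at most $\sigma^2/(MB)\le(\varepsilon/48)^2$. It is therefore within $\varepsilon/24$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of the $m$ averages are this close, except with probability $e^{-m/8}$. In that case $\|g-\nabla f(w_{j-1})\|\le\varepsilon/8$.

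Call a trial *accurate* if this bound holds at every step. A trial is inaccurate with probability at most $\delta/(2T^3)$. Each step of an accurate trial decreases $f$ by at least

$$\frac{\varepsilon}{2L}\cdot\frac{5\varepsilon}8-\frac{\varepsilon^2}{8L}=\frac{3\Delta}{16T}.$$

Such a trial stops before making $K$ steps, at an $\varepsilon$-stationary point. Its iterates satisfy $\|\nabla f\|\le\sqrt{2L\Delta}$, so no step decreases $f$ by more than $\Delta/\sqrt T$.

In every trial, $v_j-(f(w_j)-f(0))$ is a martingale. Its increments have conditional variance at most $(\varepsilon^2/(4L))^2+(\varepsilon^2/(96L))^2\le\Delta^2/T^2$. Let $e$ be its largest absolute value. Doob's inequality gives $\mathbb Ee^2\le28\Delta^2/T$.

**Success.** The sequence $\tau_k$ lies in $[-\Delta,0]$ and has increments in $[0,\lambda]$. If $\tau_k>a_k$, then $\tau_{k+1}-\tau_k=\lambda$. This happens for at most $\Delta/\lambda=\delta b/2$ ranks. Given all trials, the selected trial is uniform among them. The failure probability is thus at most $\delta/2+\delta/(2T^3)\le\delta$.

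**The loss is close to its target.** Suppose the selected trial is accurate. If $\tau_k=a_k$, then $|f(\hat w)-f(0)-\tau_k|\le e$, because clipping cannot increase the error.

If $\tau_k>a_k$, the last $v_j$ is below $\tau_k$, so the iterate in Step 7 exists. Either $j=0$ and $\tau_k=0$, or $v_j\le\tau_k<v_{j-1}$. In both cases the error is at most $e+\Delta/\sqrt T$.

In an inaccurate trial, $\|\hat w\|\le K\varepsilon/(2L)$, and smoothness bounds the error by $13T\Delta$. Combining these cases gives

$$\mathbb E\big(f(\hat w)-f(0)-\tau_k\big)^2\le C\Delta^2/T.\tag{1}$$

**The target is stable.** Consider two executions with the same seed, and mark the second by primes. Let

$$J=\sup_t\big|\#\{l:a_l\le t\}-\#\{l:a'_l\le t\}\big|.$$

In each execution, the unsorted scores are $b$ independent samples from the same law. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function has uniform error above $x$ with probability at most $2e^{-2bx^2}$. Applying it to each execution gives $\mathbb EJ^2\le4b$.

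Extend the scores by $a_l=-\Delta$ for $l\le0$ and $a_l=0$ for $l>b$. Extend the targets by $\tau_k=\max_{l\ge k}\{a_l-\lambda(l-k)\}$. They still lie in $[-\Delta,0]$ and have increments in $[0,\lambda]$. We have $a'_{l-J}\le a_l\le a'_{l+J}$ for all $l$, and hence $\tau'_{k-J}\le\tau_k\le\tau'_{k+J}$. It follows that

$$|\tau_k-\tau'_k|\le\tau'_{k+J}-\tau'_{k-J}\le\min\{\Delta,2J\lambda\}.$$

The middle expression sums over $k$ to at most $2J\Delta$. Averaging over the common rank,

$$\mathbb E(\tau_k-\tau'_k)^2\le\mathbb E\Big[\frac{2J\Delta}b\min\{\Delta,2J\lambda\}\Big]\le\Delta^2\min\Big\{\frac4{\sqrt b},\frac{32}{\delta b}\Big\}\le\frac{\rho\Delta^2}3.$$

The last step uses the first term when $\rho\ge\delta$ and the second otherwise. Together with (1), this gives $V_{\rm part}\le\rho\Delta^2/2+C\Delta^2/T\le\rho\Delta^2$. $\square$

## Appendix II: The Hard Instances

### A. Construction

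Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\Phi(t)=\int_0^t\phi$, so that $t-1/2\le\Phi(t)\le(t-1/4)_+$. Fix a smooth $\psi$ with $\psi'=1$ on $[-1,3]$ and $\psi'=0$ outside $[-2,4]$.

A point $x\in\mathbb R^{2n+1}$ has coordinates $y_{j,1},y_{j,2}$ for each stage $j\in[n]$, and a last coordinate $z$. Define the deficits and the base loss by

$$u_j=\big(3-\Phi(y_{j,1})-\Phi(y_{j,2})\big)_+^2,\qquad D_j=\sum_{l<j}u_l,$$

$$F_0(x)=\sum_{j=1}^nu_j+\sum_{a=1}^{2n+1}\Phi(-x_a)-\Phi(z)+\Phi(z-14n).$$

Given signs $\zeta_j\in\{\pm1\}$, the *switch* is $\chi=\phi(\Gamma)$, where

$$\Gamma=\frac1{\sqrt n}\sum_{j=1}^n\zeta_j\big(\phi(y_{j,1})-\phi(y_{j,2})\big).$$

We also allow the constant switches $\chi\equiv0$ and $\chi\equiv1$. The gates are

$$G_j=\big(1-\phi(D_j/2)\big)\phi(u_j/4)\quad(j\le n),\qquad G_{n+1}=\big(1-\phi(D_{n+1}/2)\big)\chi.$$

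Client $i$ has a weight $\theta_{j,i}\in[0,\infty)^2$ at stage $j$, and $\bar\theta_j$ is the average over clients. Its loss is $F_i=F_0-\kappa h_i$, where $\kappa$ is a small absolute constant and

$$h_i=\big(1-\phi(z/2)\big)\Big[\sum_{j=1}^n\sum_{a=1}^2\theta_{j,i,a}\,G_j\,\psi(y_{j,a})+G_{n+1}\psi(z)\Big].\tag{2}$$

We write $F$ and $h$ for the client averages.

Finally, we embed these functions in $\mathbb R^d$. Let $U$ be a $d\times(2n+1)$ matrix with orthonormal columns, and let $A$ be a large absolute multiple of $n$. By rescaling a fixed radial map, choose $P:\mathbb R^d\to\mathbb R^d$ that is the identity for $\|w\|\le2A$, satisfies $\|P\|\le3A$ and $\|DP\|\le1$, and has a $C/A$-Lipschitz derivative. Set

$$f_i(w)=F_i(U^\top P(w))+(\|w\|-A)_+^2.$$

Quantities such as $z$ and $\Gamma$ are evaluated at $x=U^\top P(w)$. Let $f_0$ be defined in the same way from $F_0$. The *outcome* of a model is

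$$Y(w)=\operatorname{clip}_{[0,1]}\Big(\frac{-f_0(w)-2n}n\Big).$$

It depends on neither the weights nor the signs. It vanishes when $z\le1$, since then $f_0\ge-1$.

### B. Properties

*Lemma 1:* There are absolute constants $\ell,\varepsilon_0>0$ such that the following hold for every choice of switch.

- (a) At each $w$, at most one stage $j\le n$ has $G_j>0$. We call it *open*. The pair $(f_i(w),\nabla f_i(w))$ depends on the weights only through $\theta_{j,i}$, and $\|\nabla f_i(w)-\nabla f(w)\|\le\|\theta_{j,i}-\bar\theta_j\|$. If no stage is open, the pair does not depend on the weights.

Suppose now that $\|\bar\theta_j\|_1\le2$ for all $j$.

- (b) The function $f$ is $\ell$-smooth, $f(0)-\inf f\le24n$, and $Y=\operatorname{clip}_{[0,1]}((-f-2n)/n)$.
- (c) If $\|\nabla f(w)\|\le\varepsilon_0$, then $Y(w)\in\{0,1\}$.
- (d) Suppose also that $\|\bar\theta_j\|_1\ge1/2$ for all $j$. If $\|\nabla f(w)\|\le\varepsilon_0$ and $Y(w)=0$, then $D_{n+1}<1/2$ and $\chi<1$.

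*Proof:* If $G_j>0$ for some $j\le n$, then $u_j>1$, so all later gates vanish. Hence at most one of the $n+1$ gates is positive. The gates are nonnegative and differentiable, so each has zero gradient wherever it vanishes.

We have $\|\nabla D_j\|^2\le8D_j$, and $\nabla D_j$ is $C$-Lipschitz because the $u_l$ involve disjoint coordinates. Also, $\phi(D_j/2)$ is constant for $D_j\ge1$. It therefore has a bounded, Lipschitz gradient, uniformly in $j$ and $n$. The same holds for $\chi$, because of the factor $n^{-1/2}$ in $\Gamma$.

Thus some absolute $C_0\ge1$ bounds the value, the gradient, and the Lipschitz constant of the gradient of each unweighted term of (2). Take $\kappa=1/(8C_0)$. This proves (a).

*Part (b).* At any two points, at most two gates are positive in total. Hence $\nabla h$ is $4C_0$-Lipschitz, and

$$\kappa|h|\le1/4,\qquad\kappa\|\nabla h\|\le1/4.\tag{3}$$

The function $F_0$ is $C$-smooth and $\|\nabla F\|\le C\sqrt n$, so the chain rule gives an absolute smoothness constant $\ell$ for $f$. The gap bound follows from $F_0(0)=9n$ and $F_0\ge-14n$. For $z\ge1$ we have $f=f_0$, and for $z\le1$ both are at least $-2$. This gives the formula for $Y$.

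*Reduction to $F$.* Put $\varepsilon_0=\kappa/16$ and suppose that $\|\nabla f(w)\|\le\varepsilon_0$. If $\|w\|>2A$, the penalty would give $\|\nabla f(w)\|\ge2A-C\sqrt n>1$. So $\|w\|\le2A$, where $P$ is the identity.

We claim that $\langle\nabla F(x),x\rangle\ge-Cn$ for all $x$. The partial derivatives of $\sum_j u_j$ and of $h$ are bounded, and they vanish in coordinates outside $[-2,4]$. The terms $\Phi(-x_a)$ contribute nonnegatively. The last two terms of $F_0$ contribute at least $-(14n+1)$.

Let $\nu=2(\|w\|-A)_+$ be the norm of the penalty gradient. If $\nu>0$, pairing $\nabla f(w)$ with $w/\|w\|$ gives $\nu\le\varepsilon_0+Cn/A\le2\varepsilon_0$, by the choice of $A$. In all cases, the penalty is at most $1$ and

$$\|\nabla F(x)\|\le3\varepsilon_0<\kappa/4.\tag{4}$$

*Part (c).* All partial derivatives of $F_0$ are nonpositive. The derivative in a coordinate is at most $-1$ if that coordinate is at most $-1/2$. The derivative in $z$ equals $-1$ on $[1/2,14n]$. By (3) and (4), all coordinates exceed $-1/2$, and either $z<1/2$ or $z>14n$.

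In the first case, $Y=0$. In the second, $F_0\le9n+n/2-(14n-1/2)\le-4n$. Thus $f_0\le-3n$ and $Y=1$.

*Part (d).* Here $|z|<1/2$. Let $j$ be the first stage with $u_j>2$, or $j=n+1$ if there is none. Each stage $l<j$ has a coordinate above $1/2$, in which the derivative of $u_l$ is $-2\sqrt{u_l}$. Hence $\|\nabla F_0\|^2\ge4D_j$, and (3) and (4) imply $D_j<1/2$.

Suppose that $j\le n$. Then $G_j=1$ near $x$, and both coordinates of stage $j$ lie in $(-1/2,3)$. Choose $a$ with $\bar\theta_{j,a}\ge1/4$. Then $\partial F/\partial y_{j,a}\le-\kappa/4$, contradicting (4).

So $j=n+1$. If $\chi=1$, then $G_{n+1}=1$ and $\partial F/\partial z\le-\kappa$, again contradicting (4). $\square$

Call a set $\mathcal A$ of coordinates *absent* if setting them to zero leaves every $F_i(x)$ unchanged whenever $|x_a|<1/4$ for all $a\in\mathcal A$.

*Lemma 2:* Fix the functions $F_i$ and an absent set $\mathcal A$, and draw $U$ uniformly. Consider any algorithm that makes at most $Q$ evaluations. Except with probability

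$$2(2n+1)(Q+1)\exp\Big(-\frac{d-2n}{288A^2}\Big),$$

all query points and the output satisfy $|x_a|<1/4$ for every $a\in\mathcal A$.

*Proof:* Run the algorithm with the coordinates in $\mathcal A$ replaced by zero inside every $F_i$. This run does not depend on the corresponding columns of $U$. Given the other columns, each such column is uniform on the unit sphere of a subspace of dimension at least $d-2n$.

Since $\|P\|\le3A$, the spherical tail bound and a union bound give the claim for the modified run. When the claim holds, induction on the queries shows that the true run is identical. $\square$

### C. Scaling

Put $\mu=\ell\varepsilon^2/(L\varepsilon_0^2)$ and $n=\lfloor\Delta/(24\mu)\rfloor=\Theta(T)$. Give client $i$ the loss

$$w\mapsto\mu\,f_i\Big(\frac{L\varepsilon_0}{\ell\varepsilon}\,w\Big).$$

Gradients are multiplied by $\varepsilon/\varepsilon_0$, so $\varepsilon$-stationarity corresponds to the threshold in Lemma 1. When Lemma 1(b) applies, Assumption 1 holds. Since $\mu n\ge\Delta/48$, it also follows that

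$$Y\text{ is a }(48/\Delta)\text{-Lipschitz function of the scaled loss}.\tag{5}$$

From now on, $Y$ denotes the outcome of the algorithm's output.

## Appendix III: Proof of Theorem 2

### A. A Path of Random Instances

Let $q=2\varepsilon^2/(\varepsilon_0^2\sigma^2)\le1$. Draw $U$ uniformly. Independently draw uniform signs $\zeta_j$ and numbers $\alpha_j$ uniform on $[-2,2]$. For a shift $t$, define

$$\xi_j=\alpha_j+\zeta_jt,\qquad p(\xi)=\frac12+\frac12\sin\Big(\frac\pi2\operatorname{clip}_{[-1,1]}\xi\Big).$$

Given $\xi$, draw the weights independently as

$$\theta_{j,i}=\begin{cases}(1/q,\,0)&\text{with probability }q\,p(\xi_j),\\(0,\,1/q)&\text{with probability }q\,(1-p(\xi_j)),\\(0,\,0)&\text{with probability }1-q.\end{cases}$$

We use the switch $\chi=\phi(\Gamma)$.

Call the weights *valid* if every stage has between $qN/2$ and $2qN$ nonzero weights. Valid weights satisfy $1/2\le\|\bar\theta_j\|_1\le2$ and $\frac1N\sum_i\|\theta_{j,i}\|^2\le2/q$. By Lemma 1, they give an instance satisfying both assumptions after scaling. By Chernoff's bound, the weights are invalid with probability at most $\eta=2ne^{-qN/8}$.

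Set $t_0=100\sqrt{\Lambda/n}$ if this is at most $1$, and $t_0=3$ otherwise.

### B. The Outcome Is Forced at Both Ends

*Lemma 3:* At $t=-t_0$, we have $\mathbb EY\le1/50$. At $t=t_0$, we have $\mathbb EY\ge1-\delta-\eta-1/50$.

*Proof:* Fix $t=\pm t_0$. Consider an auxiliary run in which the switch is the constant $1$ if $t>0$, and $0$ if $t<0$. Given $\xi$, this run is independent of the signs.

If $\xi_j\ge1$, no client has weight on $y_{j,2}$. If $\xi_j\le-1$, none has weight on $y_{j,1}$. These coordinates, together with $z$ when $t<0$, form an absent set. By Lemma 2 and the assumption on $d$, they stay below $1/4$ in absolute value throughout the auxiliary run, except with probability $1/200$.

Suppose first that $t_0\le1$. Call stage $j$ *determined* if $|\xi_j|>2-t_0$. For such a stage, $|\xi_j|>1$ and $\zeta_j=\operatorname{sign}(t)\operatorname{sign}(\xi_j)$. Given $\xi$, the signs of the other stages are independent and uniform.

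The number of determined stages is binomial with parameters $n$ and $t_0/2$. It is at least $t_0n/4=25\sqrt{n\Lambda}$, except with probability $e^{-t_0n/16}<1/200$.

The auxiliary run has at most $Q+1$ points, including its output. By Hoeffding's inequality, the undetermined stages contribute at most $5\sqrt{n\Lambda}$ in absolute value to $\sqrt n\,\Gamma$ at all of them. The failure probability is at most $2(Q+1)e^{-25\Lambda/2}<1/200$.

Now take a point of the run with $D_{n+1}<1$. Every stage has a coordinate above $1/2$, and this cannot be an absent coordinate. Each determined stage therefore contributes exactly $\operatorname{sign}(t)$ to $\sqrt n\,\Gamma$. Consequently,

$$\operatorname{sign}(t)\,\Gamma\ge1\quad\text{at every point of the run with }D_{n+1}<1.\tag{6}$$

If $t_0=3$, every stage has $|\xi_j|\ge1$ and $\zeta_j=\operatorname{sign}(t)\operatorname{sign}(\xi_j)$. Then (6) follows directly.

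By (6), the true switch locally equals the auxiliary constant at each query with $D_{n+1}<1$. At all other queries, the last gate and its gradient vanish for both switches. The true and auxiliary runs therefore coincide, except with probability at most $1/50$.

On this event, if $t<0$, the output has $|z|<1/4$ and so $Y=0$. If $t>0$, the weights are valid, and the output is stationary, then (6) and Lemma 1(c), (d) give $Y=1$. $\square$

### C. Changing the Outcome Requires Variance

Let $\mathcal G=(r,\omega,\alpha,\zeta,U)$. Its law does not depend on $t$. Define

$$m(t)=\mathbb E_t[Y\mid\mathcal G],\qquad v(t)=\operatorname{Var}_t(Y\mid\mathcal G),$$

where the remaining randomness is that of the weights.

By Lemma 1(a), each evaluation depends on at most one weight. Also, $Y$ depends only on the output and on $U$. Given $\mathcal G$, the outcome is therefore computed by a decision tree that reads at most $Q$ independent three-valued variables.

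For all but finitely many $t$, the probabilities of each variable are smooth near $t$, and each is either positive or locally zero. The Fisher information of one variable about $t$ is zero for $|\xi_j|>1$. For $|\xi_j|<1$, it equals

$$\frac{q\,p'(\xi_j)^2}{p(\xi_j)(1-p(\xi_j))}=\frac{\pi^2q}4\le3q.$$

Let $Z$ be the sum of the derivatives of the log-probabilities of the distinct variables read. Its summands are martingale differences, so $\mathbb E_t[Z\mid\mathcal G]=0$ and $\mathbb E_t[Z^2\mid\mathcal G]\le3qQ$. Differentiating the finite sum over leaves gives $m'(t)=\mathbb E_t[(Y-m(t))Z\mid\mathcal G]$. This yields the sequential Cramér–Rao bound [18]

$$|m'(t)|\le\sqrt{3qQ\,v(t)}.\tag{7}$$

The function $m$ is continuous and piecewise smooth.

Let $H(t)$ be the indicator of $m(t)\in[1/4,3/4]$. When $H(t)=1$ and $Y\in\{0,1\}$, we have $(Y-m(t))^2\ge1/16$. Hence

$$H(t)\le16\,v(t)+\Pr\nolimits_t(Y\notin\{0,1\}\mid\mathcal G).$$

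Let a bar denote the average over $\mathcal G$ and over $t$ uniform on $[-t_0,t_0]$. Lemma 1(c) gives

$$\bar H\le16\bar v+\delta+\eta.\tag{8}$$

The assumption on $N$ ensures $\eta\le1/100$, so Lemma 3 gives $\mathbb E[m(t_0)-m(-t_0)]\ge0.85$. Clipping $m$ to $[1/4,3/4]$ changes each endpoint by at most $1/4$. By (7) and the Cauchy–Schwarz inequality,

$$\frac13\le\mathbb E\int_{-t_0}^{t_0}H(t)\,|m'(t)|\,dt\le2t_0\sqrt{3qQ\,\bar H\,\bar v}.$$

Put $I=\max\{1,t_0^2qQ\}$. Using (8), we obtain

$$\bar v\,(16\bar v+\delta+\eta)\ge\frac1{108\,I}.\tag{9}$$

### D. From Random Weights to Random Participation

Inequality (9) concerns variance over the weights. We must convert it into variance over participation on a fixed instance.

A participation pattern involves at most $MR\le N/2$ distinct clients. Given which slots hold the same client, the distinct identities form a uniform ordered sample from $[N]$. Generate them as the first entries of a uniform permutation. Let $\omega'$ have the same repetitions, but use the next entries of the permutation. Then $\omega$ and $\omega'$ have the same law and involve disjoint sets of clients.

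Let $Y$ and $Y'$ be the outcomes under $\omega$ and $\omega'$, with the same instance and seed. Given $\mathcal G$, $\omega'$, and $t$, they depend on disjoint sets of independent weights. They are thus independent, and

$$\mathbb E(Y-Y')^2\ge\bar v,$$

where $t$ is again uniform.

On the other hand, fix the instance and the seed. Then $Y$ and $Y'$ have the same law, so their mean squared difference is at most four times their variance. For valid weights, we apply (5) and $V_{\rm part}\le\rho\Delta^2$. For invalid weights, we use $|Y-Y'|\le1$. This gives

$$\bar v\le4\cdot48^2\rho+\eta.$$

With (9), we obtain $(\rho+\eta)(\rho+\eta+\delta)\ge c_0/I$ for an absolute $c_0>0$.

It remains to remove $\eta$. We have $I\le9Q$, and the assumption on $N$ ensures $\eta\le c_0/(20Q)$. If $\rho\le\eta$, the left side would be at most $2\eta<c_0/I$. So $\rho>\eta$, and

$$\rho(\rho+\delta)\ge\frac{c_0}{4I}.$$

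Finally, $t_0^2\le C\Lambda/T$ and $q=\Theta(\varepsilon^2/\sigma^2)$. Substituting these into $I$ proves the theorem. $\square$

## Appendix IV: Proof of Theorem 3

Use the switch $\chi\equiv1$, and let $\gamma=1/\lceil\varepsilon/(\varepsilon_0\sigma)\rceil$. For $k\in\{0,\dots,N/\gamma\}^n$, define

$$\theta_{j,i}=\Big(\gamma\Big\lfloor\frac{k_j+i-1}N\Big\rfloor,\ 0\Big).$$

At each stage, the first components lie in $[0,1]$ and differ by at most $\gamma$. After scaling, Lemma 1 shows that the gap is at most $\Delta$ and $\|\nabla f_i-\nabla f\|\le\sigma$. Applying Lemma 1(b) to a single client shows that each $f_i$ is $L$-smooth. Decreasing $k_j$ by one changes the weight of exactly one client at stage $j$.

If $k_j=0$, then $\{y_{j,1},y_{j,2},z\}$ is absent. Indeed, when these coordinates are small, $u_j=9$ and the last gate is closed. There are at most $(N/\gamma+1)^n$ vectors $k$. Lemma 2, Markov's inequality, and a union bound therefore give a single $U$ such that

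$$\Pr\nolimits_k(Y=1)\le1/2\quad\text{whenever some }k_j=0.\tag{10}$$

This is where the assumption on $d$ is used. Fix such a $U$.

Suppose that $V_{\rm tot}\le\Delta^2/(50\cdot48^2)$ for every $k$. By (5),

$$\Pr\nolimits_k(Y=0)\Pr\nolimits_k(Y=1)\le\operatorname{Var}_k(Y)\le1/50.$$

By Lemma 1(c), these two probabilities sum to at least $0.9$. Hence $\Pr_k(Y=1)$ is either at least $0.85$ or at most $0.05$. Call $k$ *deep* in the first case.

The largest vector $k$ has every weight equal to $(1,0)$, so it is deep by Lemma 1(c), (d). Choose a coordinatewise minimal deep vector $k$. By (10), all its entries are positive.

For each stage $j$, decreasing $k_j$ by one changes the weight of a single client $i_j$. By minimality, it lowers $\Pr(Y=1)$ by at least $0.8$. Run the algorithm on both instances with the same seed and participation. By Lemma 1(a), the runs coincide until client $i_j$ participates in a round whose broadcast model has stage $j$ open. On instance $k$, this event must therefore have probability at least $0.8$.

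Summing over $j$, the expected number of such rounds is at least $0.8n$. In each round, however, at most one stage is open, and it is determined before the clients are drawn. The corresponding client participates with probability $M/N$. Thus $RM/N\ge0.8n$. Since $n=\Theta(T)$, this contradicts $R\le cTN/M$ for a small enough $c$. $\square$

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] Z. Zuo, Y. Zeng, J. P. Y. Cheung, B. Li, and T. Zhang, "FedALL: Minimizing variance of partial participation in federated learning," *IEEE Internet Things J.*, 2026, doi: 10.1109/JIOT.2026.3698499.

[3] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[4] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *Proc. UAI*, 2022.

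[5] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," 2024, arXiv:2405.04171.

[6] H. Zhang, C. Figueiredo Pereira, M. Siew, X. Liu, C. Joe-Wong, and R. El-Azouzi, "FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching," 2026, arXiv:2606.10124.

[7] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir, "Reproducibility in optimization: Theoretical framework and limits," in *Proc. NeurIPS*, 2022.

[8] L. Zhang, J. Yang, A. Karbasi, and N. He, "Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization," in *Proc. NeurIPS*, 2023.

[9] "High-probability reproducibility of the stochastic subgradient method," 2026, arXiv:2612.30234.

[10] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. STOC*, 2022.

[11] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, "Replicability in high dimensional statistics," in *Proc. FOCS*, 2024.

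[12] O. Goldreich, S. Goldwasser, and D. Ron, "On the possibilities and limitations of pseudodeterministic algorithms," in *Proc. ITCS*, 2013.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[15] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, 1990.

[18] J. Wolfowitz, "The efficiency of sequential estimates and Wald's equation for sequential processes," *Ann. Math. Statist.*, vol. 18, no. 2, 1947.
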